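# The Learning Threshold of Oblique Decision Trees with Feature Concatenation

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblique decision tree with feature concatenation (FC-ODT) splits each node along a ridge regression fit and hands that fit to the children. Its excess risk at depth $K$ has been claimed to be $O(1/K^2+2^Kd\log^2n/n)$ for sums of ridge functions. We determine when it actually begins to learn one even ridge function of $d$ Gaussian features, throughout the range $2^Kd\log^2 n\le n\le d^3$. If the second Hermite coefficient of the target is nonzero, the threshold at a fixed depth $K\ge2$ is of order $d^{K/(K-1)}$. Optimizing the depth gives a sharp threshold at an explicit constant times $d\,2^{\sqrt{2\log_2d}}$. Consequently the claimed bound is false, and stays false if $1/K^2$ is replaced by any sequence tending to zero. The proof uses no sample splitting. It rests on an exact representation of a decision path by $O(K)$ Gaussian vectors.

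## 1 Introduction

An oblique decision tree (ODT) may split along any linear combination of the features, which suits it to ridge functions $f(x)=\varphi(w^\top x)$. With exhaustive search for each split, its excess risk on ridge expansions of bounded variation is $O(1/K+2^Kd\,\mathrm{polylog}(n)/n)$ (Cattaneo et al., 2024). Exhaustive search is intractable, so practical trees often take their direction from a linear regression (Menze et al., 2011).

FC-ODT (Lyu et al., 2025) is such a tree. Each node fits its parent's residual, with the fits of its ancestors as extra features. Its authors state that

$$\mathbb E\|h-f\|^2\le C_1\frac{\|f\|_{\mathcal L_1}^2}{K^2}+C_2\frac{2^Kd\log^2n}{n},\tag{1}$$

where $\|f\|_{\mathcal L_1}$ is the total variation norm and the constants do not depend on $d$. Constant depth and nearly linear sample size would then suffice for any fixed accuracy.

However, a linear regression sees no signal in an even function. The first direction is noise, with overlap about $d^{-1/2}$ with $w$. Cutting along it breaks the symmetry slightly, and the next regression amplifies the overlap like a step of power iteration. Each cut also halves the sample, so the amplification weakens at every level.

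In this work, we compute the outcome of this competition. Our contributions are as follows:

- We represent a path of FC-ODT exactly by two Gaussian vectors per level, although all levels use the same data.
- We prove matching lower and upper bounds on the sample size at which a tree of depth $K$ improves on a constant. At the best depth they match in the leading constant.
- We deduce that no vanishing depth term and no additional logarithms can repair (1). For targets whose second Hermite coefficient vanishes, we prove a lower bound of $d^{1+c}$ samples.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the algorithm. Section 4 gives the representation, Section 5 states the thresholds, and Section 6 proves them. Section 7 concludes.

## 2 Related Work

### 2.1 Oblique Decision Trees

The bound of Cattaneo et al. (2024) contains a factor measuring how close the chosen split is to the best one. That factor appears in the proof of (1) but not in its statement, and regression directions need not keep it bounded.

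The closest algorithmic lower bounds concern axis-parallel trees. Tan et al. (2024) show that greedy trees need exponentially many samples for Boolean targets without the merged staircase property. Like them, we treat one path as a stochastic process. Along a fixed uninformative feature, CART prefers cuts near the ends (Breiman et al., 1984; Xu et al., 2026). We find that a direction fitted to the same high-dimensional sample is instead cut near its median.

### 2.2 Single-Index Models

For the targets of our sharp threshold, spectral methods find a direction correlated with $w$ from $O(d)$ samples (Mondelli and Montanari, 2019). Online gradient descent uses $d\,\mathrm{polylog}(d)$ samples (Ben Arous et al., 2021), and one large gradient step uses about $d^2$ (Damian et al., 2022). Arnaboldi et al. (2024) trade batch size against the number of steps, with fresh data at each step. We take the idea of tracking the overlap from this literature.

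Conditioning on what an iteration has revealed is the method of Bolthausen (2014) and Bayati and Montanari (2011). Zhang (2020) studies phase retrieval without resampling by viewing the design as a random subspace. Our representation adapts these ideas to regressions on nested, adaptively chosen subsets of one sample.

## 3 Preliminary

### 3.1 Setting

We observe $n$ independent copies of $(x,y)$, where $x\sim N(0,I_d)$ and $y$ is bounded. The response depends on $x$ only through $z=w^\top x$, for an unknown unit vector $w$. Put $f(x)=\mathbb E[y\mid x]$ and

$$R(h)=\mathbb E_x\,(h(x)-f(x))^2 .$$

The best constant has risk $\operatorname{Var}f$. We clip final predictions to a fixed interval containing the range of $y$. Clipping can only reduce $R$, so our lower bounds also hold without it. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 3.2 Trees

A node of FC-ODT receives a sample set $S$ and an affine function $h_-$, which is zero at the root. It performs three steps.

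1. It finds $\delta(x)=c+a^\top x$ minimizing $\sum_{i\in S}(y_i-h_-(x_i)-\delta(x_i))^2+a^\top\Lambda a$.
2. Among splits $\chi=\mathbf 1\{\delta(x)>b\}$, it maximizes the CART gain $\Delta=\widehat{\operatorname{Cov}}(y-h_-,\chi)^2/\widehat{\operatorname{Var}}(\chi)$ on $S$, taking the leftmost split in a tie.
3. It passes $h_-+\delta$ to both children.

The root has level $0$ and the leaves have level $K$. A leaf adds to $h_-$ either its own fit from step 1 or its mean residual. Our results cover both choices.

This is our reading of Algorithms 1–3 of Lyu et al. (2025). Their displayed ridge objective omits the intercept, while their orthogonal expansion includes constants. We use the usual unpenalized intercept.

Concatenation enters through $\Lambda$. If the ancestors have slopes $a_j$, then coefficients $u$ on $x$ and $c_j$ on the appended features give the slope $a=u+\sum_jc_ja_j$. Minimizing the penalty $\lambda(|u|^2+\sum_j c_j^2)$ for given $a$ yields

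$$\Lambda=\lambda\Big(I+\sum_ja_ja_j^\top\Big)^{-1}.$$

We allow any $0\preceq\Lambda\preceq\lambda I$ determined by the ancestors' fits.

## 4 The Proposed Approach

Fix a sequence of left and right turns. Let $S_0\supset S_1\supset\cdots$ be the sample sets on this path, and put $n_k=|S_k|$. Write $\langle u,v\rangle_k=n_k^{-1}\sum_{i\in S_k}u_iv_i$, with norm $\|\cdot\|_k$. At level $k$, let $\delta_k$ be the fit, let $h_k=\delta_0+\dots+\delta_k$, and let $\hat h_k$ be the unpenalized affine least squares fit of $y$.

Call level $k$ *nondegenerate* if $n_k\ge2d$, $2k+4\le d$, and $1,y,z$ are linearly independent on $S_k$. Almost surely, $1$, $y$ and the coordinates of $x$ are then linearly independent on $S_k$.

**Definition 1 (Revealed spaces).** Let $\mathcal A_{-1}=\operatorname{span}(1,z)$. At a nondegenerate level, obtain $\mathcal A_k$ from $\mathcal A_{k-1}$ by adjoining $\hat h_k$ and then $h_k$. If either is already in the span, adjoin instead the first coordinate function that is not. Thus $\dim\mathcal A_k=2k+4$. Put $\mathcal V_k=\mathcal A_k+\mathbb Ry$.

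Let $p_k,p_k'$ be the Gram–Schmidt orthonormalization of the two new functions against $\mathcal V_{k-1}$ in $\langle\cdot,\cdot\rangle_k$. Let $\bar h_k$ be the least squares fit of $y$ from $\mathcal A_{k-1}$ on $S_k$, and put $e_k=y-\bar h_k$.

**Lemma 1 (Gaussian representation).** *On an enlarged probability space there are independent vectors $g_0,g_0',g_1,g_1',\ldots\sim N(0,I_n)$, independent of $(y_i,z_i)_{i\le n}$, with the following properties at each nondegenerate level.*

*(a) On $S_k$, the pair $p_k,p_k'$ is the Gram–Schmidt orthonormalization of $g_k,g_k'$ against $\mathcal V_{k-1}$. Moreover $p_k'\in\mathcal A_k$.*

*(b) We have*

$$\hat h_k=\bar h_k+q_ke_k+\sqrt{q_k(1-q_k)}\,\|e_k\|_k\,p_k,\qquad \frac{q_k}{1-q_k}=\beta_kT_k.\tag{2}$$

*Given the earlier levels, $T_k$ is a ratio $\chi^2_{d-2k-1}/\chi^2_{n_k-d-1}$ of independent variables. Also $\beta_0=1$, and for $k\ge1$,*

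$$\beta_k=1-\frac{n_k\|e_k\|_k^2}{n_{k-1}\|y-\hat h_{k-1}\|_{k-1}^2}.$$

**Remark 1.** Every node on the path is thus a polytope in $O(K)$ variables whose $n$ rows are independent. Uniform convergence in those variables has error about $n^{-1/2}$. In the original variables the error is about $(d/n)^{1/2}$, which would hide the signal. The term $q_ke_k$ describes how the training labels leak into the fit.

## 5 Theoretical Analysis

**Assumption 1 (Even model).** The law of $(y,z)$ does not depend on $d$ and equals that of $(y,-z)$, and $\operatorname{Var}f>0$.

**Assumption 2 (Range of parameters).** As $d\to\infty$, we have $K\ge1$, $2^Kd\log^2n\le n\le d^3$, and $\lambda\le d^{1/3}$.

The condition on $K$ says that the ratio in the last term of (1) is at most one. Define

$$\theta=\frac{\operatorname{Cov}(y,z^2)}{\sqrt{\operatorname{Var}y}},\qquad\gamma=\sqrt{2/\pi}\,|\theta|,\qquad m_k^2=\frac1d\Big(\frac{\gamma^2n}{d}\Big)^k2^{-k(k-1)/2}.$$

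**Definition 2 (Failure and learning).** The tree $h$ *fails* if $R(h)\to\operatorname{Var}f$ in probability. It *learns* if for each $\epsilon>0$ there is $c>0$ such that $\mathbb P(R(h)\le\operatorname{Var}f-c)\ge1-\epsilon$ for all large $d$.

**Theorem 1 (Depth–sample threshold).** *Under Assumptions 1 and 2, FC-ODT of depth $K$ behaves as follows.*

*(a) If $\theta\ne0$ and $m_{K-1}\to0$, it fails.*

*(b) If $\theta\ne0$ and $m_{K-1}\to\infty$, it learns.*

*(c) If $\theta=0$, it fails whenever $n\le d^{1+c}$, where $c>0$ depends only on the law of $(y,z)$.*

For $\theta\ne0$ and fixed $K\ge2$, the transition is therefore at $n\asymp d^{K/(K-1)}$.

**Corollary 1 (Sharp threshold at the best depth).** *Let $\theta\neq0$, fix $\epsilon\in(0,1)$, and put*

$$n_*=\frac{\pi}{2\sqrt2\,\theta^2}\;d\;2^{\sqrt{2\log_2d}}.$$

*If $n\le(1-\epsilon)n_*$, the tree fails for every choice of depths allowed by Assumption 2. If $n\ge(1+\epsilon)n_*$, it learns at the largest allowed depth.*

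**Corollary 2 (No depth rate repairs (1)).** *Fix $K$ and $\lambda$. There are designs on $[0,1]^d$ and noiseless $\{0,1\}$-valued ridge functions of total variation $2$ for which FC-ODT with $n=\lceil d^{1+1/K}\rceil$ has $\liminf_{d\to\infty}\mathbb ER(h)>1/5$. Hence no bound $\mathbb ER(h)\le a(K)+C(K)d^{1+o(1)}/n$ with $a(K)\to0$ holds for these problems.*

**Remark 2.** The threshold does not depend on $\Lambda$. Deleting the concatenated columns while keeping the residual update leaves even its constant unchanged. Since $n_*/d$ exceeds every power of $\log d$, FC-ODT needs more samples than exhaustive oblique CART, spectral methods or online gradient descent.

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $W$ be the data matrix of the $d-1$ coordinates orthogonal to $w$. It is standard Gaussian and independent of $\mathcal F_{-1}=\sigma((y_i,z_i)_{i\le n})$. Obtain $\mathcal F_k^-$ from $\mathcal F_{k-1}$ by revealing the Gram matrix of $(1,y,x)$ on $S_k$. This determines $\hat h_k,h_k,p_k,p_k'$ as functions. Obtain $\mathcal F_k$ by also revealing the values of $p_k,p_k'$ on $S_k$. The split uses only values of functions in $\mathcal V_k$, so $S_{k+1}$ is $\mathcal F_k$-measurable.

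We claim that, given $\mathcal F_k$, the law of the submatrix $W_{S_k}$ is invariant under all orthogonal maps of $\mathbb R^{S_k}$ that fix $\mathcal V_k$ pointwise. This holds for $k=-1$, with $S_{-1}=S_0$.

Suppose it holds for $k-1$. An orthogonal map of $\mathbb R^{S_k}$ fixing $\mathcal V_{k-1}$ extends by the identity to such a map of $\mathbb R^{S_{k-1}}$. It also preserves the new Gram matrix. Hence $W_{S_k}$ is invariant under these maps given $\mathcal F_k^-$. The values of $p_k,p_k'$ transform by the same maps, so they form a uniformly random orthonormal pair orthogonal to $\mathcal V_{k-1}$. Conditioning on this pair leaves invariance under its stabilizer, which proves the claim.

A uniform pair has the law of the Gram–Schmidt orthonormalization of two Gaussian vectors. Using fresh randomness, draw $g_k,g_k'$ from their conditional law given that this orthonormalization is $p_k,p_k'$, and add them to $\mathcal F_k$. They are independent of $\mathcal F_k^-$, and the claim is unaffected. From the first degenerate level on, draw them independently.

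Next, $p_k'$ is orthogonal to $y-\hat h_k$. This residual is orthogonal to all affine functions of $x$, but not to $y$. Therefore $p_k'\in\mathcal A_k$, proving (a).

For (b), $\hat h_k-\bar h_k$ is the projection of $e_k$ onto the affine functions of $x$. Write its squared norm as $q_k\|e_k\|_k^2$. Its component in $\mathcal V_{k-1}=\mathcal A_{k-1}\oplus\mathbb Re_k$ is $q_ke_k$. This gives the first identity in (2).

For $k\geq1$, consider the affine functions orthogonal to $\mathcal A_{k-1}$ on $S_{k-1}$. They form a space of dimension $m=d-2k-1$. This space is also orthogonal to $y$, because $\hat h_{k-1}\in\mathcal A_{k-1}$. By the claim, it has the conditional law of the span of $m$ independent $N(0,I-\Pi)$ vectors, where $\Pi$ projects onto $\mathcal V_{k-1}\subset\mathbb R^{S_{k-1}}$.

Restrict these vectors to $S_k$ and project out $\mathcal A_{k-1}$. Let $u$ be $e_k\mathbf 1_{S_k}$, scaled to Euclidean length one. The coordinates along $u$ form a row $\sqrt{\beta}\,Z_1$, where $\beta=1-|\Pi u|^2$. The remaining coordinates form an $(n_k-2k-3)\times m$ matrix $Z_2$. Vectors supported on $S_k$ and orthogonal to $\mathcal V_{k-1}$ are annihilated by $\Pi$, so $Z_1,Z_2$ are independent and standard Gaussian. The Sherman–Morrison formula gives

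$$q_k/(1-q_k)=\beta\,Z_1(Z_2^\top Z_2)^{-1}Z_1^\top.$$

The last factor has Hotelling's law $\chi^2_m/\chi^2_{n_k-d-1}$. Since $u\perp\mathcal A_{k-1}$, the vector $\Pi u$ is its projection onto $y-\hat h_{k-1}$, and this gives $\beta=\beta_k$. At the root the same calculation applies to the columns of $W$, with $\beta=1$. ∎

### 6.2 One Level of the Tree

Standardize $y$, so that $\mathbb Ey=\mathbb Eyz=0$, $\mathbb Ey^2=1$ and $\mathbb Eyz^2=\theta$. Constants depend only on the law of $(y,z)$, and $d$ is large. Put

$$\eta_0=\sqrt{d/n},\qquad \eta_k=\sqrt{2^{k-1}d/n}\quad(k\ge1).$$

Then $\eta_K\le1/\log n$, $\sum_{j\le k}\eta_j\le5\eta_k$, and $m_{k+1}=\gamma m_k/\eta_{k+1}$.

Call $(y,z,g_0,g_0',\dots,g_K,g_K')$ the *row variables*. On $S_k$, each element of $\mathcal V_k$ is a unique affine function of those up to $g_k'$. Expectations below refer to a fresh row, with all coefficients held fixed.

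**The good event.** For a suitable fixed power $\ell$ of $\log n$, the following hold with probability at least $1-n^{-2}$. Here $P_n$ is the empirical measure.

- **(E1)** All sampled row variables are $O(\sqrt{\log n})$. For every intersection $H$ of at most $K+1$ halfspaces in them, and every monomial $\psi$ of degree at most two,
$$|P_n(\psi\mathbf 1_H)-\mathbb E\psi\mathbf 1_H|\le\ell\sqrt{(P_nH+1/n)/n}.$$
- **(E2)** At nondegenerate levels, $T_k=(d/n_k)(1+O(d/n_k+\ell/\sqrt d))$. The norms $\|g_k\|_k,\|g_k'\|_k$ are $1+O(\sqrt{\log n/n_k})$. The parts removed by Gram–Schmidt have norm $O(\sqrt{\log n/n_k})$.
- **(E3)** Every slab of half-width $t$ in $\mathbb R^d$ contains at most $2tn+Cd\log n$ sample points.

Property (E2) follows from chi-squared tail bounds. For the others, use the relative deviation inequality (Boucheron et al., 2005, Section 5.1). For a class of VC dimension $v$, with probability $1-n^{-5}$, every member satisfies

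$$|P_nH-\mathbb PH|\le C\sqrt{P_nH\cdot v\log n/n}+Cv\log n/n .$$

For slabs this gives (E3). For (E1), apply it to the sets $H\cap\{\pm\psi>t\}$, whose VC dimension is polynomial in $K\le\log_2n$. Then integrate over $0\le t\le C\log n$. The remaining tail is negligible.

We work on this event and put $\omega=\ell\log^5n/\sqrt d$.

**The penalty is negligible.** Suppose $n_k\asymp2^{-k}n$ and $2^k\le2d^{1/30}$. Apply (E3) with $t=n_k/(8n)$. It shows that the centered scatter matrix $\Gamma$ of $x$ on $S_k$ satisfies $\Gamma\succeq cn8^{-k}I$.

If $a$ is the least squares slope of the residual, the ridge slope differs from it by $(\Gamma+\Lambda)^{-1}\Lambda a$. Each fit reduces the residual sum of squares, which is therefore $O(n)$. Thus

$$\|h_k-\hat h_k\|_k\le\frac{C\lambda}{\lambda_{\min}(\Gamma)}\sqrt{\frac n{n_k}}\le\frac{\sqrt d}{n}\le\omega\eta_k^2.\tag{3}$$

**Scores.** Write $\delta_k$ in the row variables, drop its constant term, and divide by its $g_k$-coefficient. Call the result $s_k$, and let $b_k$ be the chosen threshold on this scale. Obtain $s_k'$ in the same way from $p_k'$ and $g_k'$. At level $k$, write

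$$U=(s_0,s_0',\dots,s_k,s_k')^\top=(I+F)G+\alpha y+\rho z,\qquad G=(g_0,g_0',\dots,g_k,g_k')^\top.$$

The coefficients of $y,z$ are $\alpha_j,\rho_j$ in $s_j$, and $\alpha_j',\rho_j'$ in $s_j'$. The quantity $\rho_k$ plays the role of the overlap. Put

$$\eta=\eta_k,\quad\nu=\sum_{i,j}|F_{ij}|,\quad r=|\rho|_1,\quad\tau=\eta+r^2,\quad\kappa=\nu+\eta+r+\omega,$$

adding the subscript $k$ when needed.

A nondegenerate level $k<K$ with $2^k\le d^{1/30}$ is *regular* if all earlier levels are regular, $\delta_k$ has a positive $g_k$-coefficient, and

$$\sum_{j<k}|b_j|\le1,\quad|\alpha|_1\le10\eta,\quad\alpha_k\ge\eta/2,\quad|\alpha_k'|\le\omega\eta,\quad r-|\rho_k|\le2\eta,\quad\kappa\le c_0 .$$

The small constant $c_0$ is chosen after the constant $M$ of Lemma 3.

At a regular level, $I+F$ is invertible, so counting dimensions gives $\mathcal A_k=\operatorname{span}(1,z,U)$. For $j\in\{k,k+1\}$ we have $S_j=\{i:U_i\in Q_j\}$, where $Q_j$ is a product of lines and half-lines.

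For $Q=Q_j$, we compare three laws of $(y,z,U)$. The law $P_Q$ is the true one conditioned on $U\in Q$. The law $P_*$ is defined in the same way with $\alpha=\rho=0$, and $P_0$ also has $F=0$. Set

$$\Sigma=(I+F)(I+F)^\top,\qquad A=\alpha^\top\Sigma^{-1}U,\qquad B=\rho^\top\Sigma^{-1}U.$$

For random variables, $O(\cdot)$ refers to $L^p$ norms with fixed $p$. Only finitely many $p$ are needed.

**Lemma 2 (Regression in a node).** *Let level $k$ be regular. Take $j=k$, or take $j=k+1$ and assume $|b_k|\le M$. Constants depend on $M$ only in the second case.*

*(a) $P_Q$ has density $D/E_*D$ with respect to $P_*$. The parts of $D$ that are even and odd in $z$ satisfy*

$$D_{\rm e}=1+yA+\tfrac12z^2(B^2-\rho^\top\Sigma^{-1}\rho)+O(\tau^2),\qquad D_{\rm o}=zB+O(r\tau).\tag{4}$$

*Also $dP_*/dP_0=1+O(\nu)$.*

*(b) The ratio $n_j/n$ is $1+O(\kappa)$ times the standard Gaussian measure of $Q_j$. On affine functions of $(y,z,U)$, the norm $\|\cdot\|_j$ and the three $L^2$ norms agree within factors $1+O(\kappa)$.*

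*(c) The least squares fit of $y$ from $\mathcal A_k$ on $S_j$ is $A+v(U)+cz$, where $v$ is affine and*

$$\|v\|_j=O(\eta^2+r^2+\omega\eta),\qquad c=\theta E_*B+O(r\tau+\omega\eta).$$

*Proof.* Under $P_0$, the coordinates of $U$ are independent and uniformly subgaussian, with variances bounded below. They are independent of $(y,z)$. Hence the $L^2$ norm of an affine function controls both its $L^p$ norms and the Euclidean norm of its slope.

The sum of absolute entries is a submultiplicative matrix norm. So the log density of $N(0,\Sigma)$ relative to $N(0,I)$ is a quadratic polynomial whose coefficients have absolute sum $O(\nu)$. Its subexponential norm under $P_0$ is then $O(\nu)$, giving $dP_*/dP_0=1+O(\nu)$. By Cauchy–Schwarz, the coordinates remain uniformly subgaussian under $P_*$.

The Gaussian shift formula gives

$$\log D=yA+zB-\tfrac12(\alpha y+\rho z)^\top\Sigma^{-1}(\alpha y+\rho z).$$

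Its even and odd parts $X_{\rm e},X_{\rm o}$ have subexponential norms $O(\tau)$ and $O(r)$. Expanding $D_{\rm e}=e^{X_{\rm e}}\cosh X_{\rm o}$ and $D_{\rm o}=e^{X_{\rm e}}\sinh X_{\rm o}$ proves (4).

These estimates give the population version of (b). The Gaussian measure of $Q_j$ is of order $2^{-k}$. Therefore (E1) gives the estimate for $n_j$. It also shows that empirical inner products of unit-norm affine functions are within $O(\omega\eta)$ of those under $P_Q$.

For (c), put $e=y-A-\theta(E_*B)z$. For affine $u(U)$ of unit norm, (4) gives

$$E_*[yuD]=E_*[Au]+O(\eta^2+r^2),\qquad E_*[yzD]=\theta E_*B+O(r\tau),$$
$$E_*[AuD]=E_*[Au]+O(\eta\tau),\qquad E_*[zuD]=O(r),\qquad E_*[z^2D]=1+O(\tau).$$

Since $A=O(\eta)$ and $B=O(r)$, it follows that

$$\langle e,u\rangle_j=O(\eta^2+r^2+\omega\eta),\quad\langle e,z\rangle_j=O(r\tau+\omega\eta),\quad\langle z,u\rangle_j=O(r+\omega\eta).$$

By (b) and the first two bounds, the projection $v(U)+c'z$ of $e$ onto $\mathcal A_k$ has $\|v\|_j=O(\eta^2+r^2+\omega\eta)$. The normal equation for $z$ and the last two bounds then give $c'=O(r\tau+\omega\eta)$. ∎

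**Lemma 3 (Location of the cut).** *Let level $k$ be regular, and suppose $\theta\ne0$ or $r\le\eta$. Then $|b_k|\le M$ for a constant $M$. If $r\le\eta$, then $|b_k|=O(\sqrt\kappa)$.*

*Proof.* Apply Lemma 2(c) and (3) at level $k-1$, where $r_{k-1}\le2\eta$. Since $A=\alpha^\top U+O(\nu\eta)$ at both levels,

$$h_{k-1}=A-\alpha_ks_k+cz+O(\kappa\eta),\qquad c=O(\eta).$$

This also holds for $h_{-1}=0$. Regularity gives

$$B^2-\rho^\top\Sigma^{-1}\rho=\rho_k^2(s_k^2-1)+O(\kappa\tau).$$

Under $P_0$ for $Q_k$, the score $s_k$ is standard normal. Thus (4) and (E1) give, uniformly in $b$,

$$\langle y-h_{k-1},\mathbf 1\{s_k>b\}\rangle_k=\big(\alpha_k+\tfrac\theta2\rho_k^2b\big)\phi(b)+O(\kappa\tau).$$

In particular, the mean residual is $O(\kappa\tau)$. The fraction of $S_k$ above $b$ is $\Phi(-b)+O(\kappa)$. Hence, for $|b|\le M$,

$$\sqrt{\Delta(b)}=\big|\alpha_k+\tfrac\theta2\rho_k^2b\big|J(b)+O_M(\kappa\tau),\qquad J(b)=\frac{\phi(b)}{\sqrt{\Phi(b)\Phi(-b)}}.\tag{5}$$

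Under either hypothesis, one of $b=\pm1$ gives $\sqrt\Delta\ge c_1\tau$, with $c_1$ independent of $M$.

We next exclude extreme cuts. By Jensen's inequality, the integral of $D$ over $(y,z)$ is at least $1/2$ for every $U$. So (4) gives $E_Q[y-h_{k-1}\mid U]=O(\tau)$ in $L^4(P_Q)$. Let $\hat p$ be the fraction of $S_k$ on the smaller side of a cut.

If $\hat pn_k\ge\ell^2$, then (E1) shows that this side has $P_Q$-measure $O(\hat p)$. Hölder's inequality and (E1) give $\sqrt\Delta\le C\tau(\hat p^{1/4}+\kappa)$. Otherwise, the residuals are $O(\log n)$, so $\sqrt\Delta\le C\sqrt{\hat p}\log n\le\omega\eta$.

For $|b|>M$ we have $\hat p\le\Phi(-M)+O(\kappa)$. Taking $M$ large and then $c_0$ small makes both bounds less than $c_1\tau$.

If $r\le\eta$, then (5) reads $\sqrt\Delta=\alpha_k(J(b)+O(\kappa))$, so $J(b_k)\ge J(0)-O(\kappa)$. The inequality $4\Phi(b)\Phi(-b)\ge e^{-2b^2/\pi}$ (Pólya, 1949) gives $J(b)^2\le J(0)^2e^{-(1-2/\pi)b^2}$. Hence $b_k^2=O(\kappa)$. ∎

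**Lemma 4 (The next fit).** *Under the hypotheses of Lemma 3, $\|h_k\|_{k+1}$ and $\|h_{k+1}\|_{k+1}$ are $O(\kappa)$. On $S_{k+1}$,*

$$\delta_{k+1}=\mathrm{const}+\sigma g_{k+1}+c_yy+c_zz+u^\top(G,g_{k+1}'),$$

*where $\sigma>0$ and*

$$\sigma^2=(1+O(\kappa))\,d\Big(\frac1{n_{k+1}}-\frac1{n_k}\Big)\asymp\eta^2,\qquad c_y=(1+O(\kappa))\sigma^2+O(\eta r^2),$$
$$c_z=\theta\mu\rho_k+O\big((|\theta|\nu+\tau)r+\omega\eta\big),\qquad|u|=O(\eta^2+r^2+\omega\eta).$$

*Here $\mu$ is the mean of a standard normal variable conditioned on the side of $b_k$ that the path takes.*

*Proof.* By Lemmas 2 and 3, both children hold a fraction of $S_k$ that is bounded below, and level $k+1$ is nondegenerate. Both residual norms in $\beta_{k+1}$ are $1+O(\kappa)$. So (E2) gives

$$q:=q_{k+1}=(1+O(\kappa))\,d\,(1/n_{k+1}-1/n_k).$$

By (2) and (3), up to an element of $\mathcal V_{k+1}$ of norm $O(\omega\eta^2)$,

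$$\delta_{k+1}=(\bar h_{k+1}-\hat h_k)+qe_{k+1}+\sqrt{q(1-q)}\,\|e_{k+1}\|_{k+1}\,p_{k+1}.$$

By Lemma 2(b) and (E2), the norm on $\mathcal V_{k+1}$ controls the slope in the row variables. We read off the coefficients of the three terms.

For the first, apply Lemma 2(c) to both $Q_{k+1}$ and $Q_k$. The function $A$ cancels. Since $E_*B=E_0[\rho^\top U]+O(\nu r)$, the two values of $E_*B$ differ by $\mu\rho_k+O(\nu r)$. What remains is an affine function of $U$ with slope $O(\eta^2+r^2+\omega\eta)$. Its coefficients on $y$ and $z$ carry further factors $O(\eta)$ and $O(r)$.

The second term has coefficient $q(1+O(\kappa))$ on $y$, coefficient $O(\eta^2(r+\omega\eta))$ on $z$, and slope $O(\eta^2)$ on $G$. By (E2), the third term is $(1+O(\kappa))\sqrt q\,g_{k+1}$, plus a function with slope $O(\omega\eta^2)$.

Adding the terms gives the stated coefficients. The norm bounds follow from Lemma 2(c), (2) and (3). ∎

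**The root.** Let $\xi/\sqrt n$ be the least squares slope of $y$ on $z$ in the full sample. By the central limit theorem, $\xi$ converges in law to $N(0,\mathbb Ey^2z^2)$, which is nondegenerate. On the event $|\xi|\le t$, for fixed $t$, equations (2), (3) and (E2) give

$$\alpha_0=(1+o(1))\eta_0,\qquad\nu_0=O(\omega),\qquad\sqrt d\,\rho_0=(1+o(1))\xi+O\big(\sqrt{d\log n/n}\big)=\xi+o(1).$$

So the root is regular. We work on this event too.

**Lemma 5 (Growth of the overlap).** *Let level $k$ be regular, with $r_j\le\eta_j$ for all $j\le k$. Suppose $k+1<K$ and $2^{k+1}\le d^{1/30}$. Put $\varepsilon_k=\eta_k^{1/4}+d^{-1/7}$. Then*

$$|\rho_{k+1}|=\frac{\gamma|\rho_k|}{\eta_{k+1}}+O\Big(\frac{\gamma\varepsilon_kr_k}{\eta_k}+r_k+\omega\Big),\qquad r_{k+1}\le r_k+|\rho_{k+1}|+\omega\eta_{k+1}.\tag{6}$$

*Moreover $\kappa_{k+1}=r_{k+1}+o(1)$, and level $k+1$ is regular if $r_{k+1}\le c_0/2$.*

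*Proof.* By (E2), the coefficients of $s_j'-g_j'$ have Euclidean norm at most $\omega\eta_j$. Together with Lemma 4, this shows that the rows of $F$ added at level $j$ have norm $O(\eta_j+\omega)$. Since $K=O(1/\eta_j)$, for $j\le k+1$,

$$\nu_j=O\big(\sqrt K\,\eta_j+K^{3/2}\omega\big)=O\big(\eta_j^{1/2}+d^{-1/3}\big).$$

Lemma 3 now gives $\sum_{j\le k}|b_j|=O(\varepsilon_k)$. By Lemma 2(b), $n_j=(1+O(\varepsilon_j))2^{-j}n$. Substituting in Lemma 4 gives

$$\sigma=(1+O(\varepsilon_k))\eta_{k+1},\qquad|\mu|=\sqrt{2/\pi}+O(\varepsilon_k),$$

and $\alpha_j=(1+o(1))\eta_j$ for all $j\le k+1$. Since $\rho_{k+1}=c_z/\sigma$ and $\tau\le2\eta$, we obtain (6). The same estimates give each condition for regularity. ∎

### 6.3 Proof of Theorem 1

There are at most $n$ paths, so all their good events hold together with probability tending to one. The variable $\xi$ is common to all paths. Constants in this subsection may also depend on $t$, except where stated.

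**From training error to risk.** A split can divide a sample in $n^{O(d)}$ ways. Clipped affine functions have empirical $L^1$ covers of radius $1/n$ and size $n^{O(d)}$. Clipped trees of depth $K$ therefore have covers of size $\exp(O(2^Kd\log n))=e^{o(n)}$. A uniformly bounded class with such covers obeys the uniform law of large numbers (Györfi et al., 2002, Theorem 9.1). Hence

$$R(h)=\operatorname{Var}f-1+\frac1n\sum_i(y_i-h(x_i))^2+o_{\mathbb P}(1).\tag{7}$$

**Solving the recursion.** Let $\theta\ne0$, and let $k=k(d)<K$ satisfy $m_k\to0$. For $1\le j\le k$,

$$m_j/m_{j-1}=\gamma/\eta_j\ge2^{1+(k-j)/2}.$$

Multiplying these inequalities shows that $k=O(\sqrt{\log d})$. In particular $2^k\le d^{1/30}$.

Put $\Xi=1+\omega/m_1$, which is at most polylogarithmic in $d$. If $\omega/m_1$ is bounded away from zero along a subsequence, then $n/d$ is polylogarithmic there. In that case $K=O(\log\log d)$ and $m_{K-1}=d^{-1/2+o(1)}$. This has two consequences: we always have $\Xi m_k\to0$, and under the hypothesis of (b) we have $\omega/m_1\to0$.

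Let $\xi_j=|\rho_j|/m_j$, so that $\xi_0=|\xi|+o(1)$. While Lemma 5 applies,

$$r_j\le2m_j\max_{i\le j}\xi_i+5\omega\eta_j,\qquad \xi_{j+1}=\xi_j+O\Big(\varepsilon_j\max_{i\le j}\xi_i+\frac{\omega}{m_{j+1}}\Big).$$

Now $\sum_{j<K}\varepsilon_j=o(1)$ and $\sum_{j<k}\omega/m_{j+1}\le2\omega/m_1$. Therefore

$$\xi_j=|\xi|+o(\Xi)+O(\omega/m_1),\qquad r_j=O(\Xi m_j).\tag{8}$$

For $j\le k$ this gives $r_j=o(1)$. For $j<k$ it gives $r_j=O(\Xi m_{j+1}\eta_j)=o(\eta_j)$, so Lemma 5 applies again. By induction, level $k$ is regular, $\kappa_k\to0$, and (8) holds, uniformly over paths.

**Part (a).** Take $k=K-1$. By Lemma 4, $h_{K-1}$ and $h_K$ have norm $o(1)$ on every leaf. By Lemma 2(b), the leaf mean of $y$ is $o(1)$. Under either leaf rule the training error is thus $1+o(1)$. Apply (7) and let $t\to\infty$.

**Part (b).** It suffices to show that every subsequence has a further subsequence along which the tree learns.

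Let $k_1\le K-2$ be the last index below $K$ with $m_{k_1}\le1$. Pass to a subsequence on which $m_{k_1}$ converges. Take $k=k_1$ if the limit is zero, and $k=k_1-1$ otherwise. Then $m_k\to0$ and $m_{k+1}$ is bounded away from zero, so $\eta_k=O(m_k)$. Constants may now depend on the subsequence.

Choose $t$ so that $1/t\le|\xi|\le t$ has limiting probability above $1-\epsilon$. On this event, (8) gives $|\rho_k|\asymp r_k\asymp m_k$. Since $|b_k|\le M$, the factor $|\mu|$ in Lemma 4 is bounded above and below. Thus $|c_z|\asymp m_k$ and $\sigma=O(m_k)$, while $c_y$ and $|u|$ are $o(m_k)$. After centering and rescaling, $\delta_{k+1}$ becomes

$$z+ag_{k+1}+o(1),\qquad|a|\le C,$$

with the error measured in $L^2$ conditionally on $Q_{k+1}$. By Lemma 2(a), this conditioning changes the law of $(y,z,g_{k+1})$ by $o(1)$ in total variation.

For an independent standard normal $g$, we have $\operatorname{Cov}(y,(z+ag)^2)=\theta\ne0$. So for each $a$, some $b$ has $\operatorname{Cov}(y,\mathbf 1\{z+ag>b\})\ne0$. By continuity and compactness, finitely many values of $b$ give a uniform positive lower bound on its absolute value for $|a|\le C$.

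By (E1) and $\|h_k\|_{k+1}=o(1)$, the split chosen at level $k+1$ has gain at least a constant $c>0$. Since $\|\delta_{k+1}\|_{k+1}=o(1)$, the same split has gain at least $c-o(1)$ for $y-h_{k+1}$. The children fit unpenalized intercepts, so they realize this gain.

This holds at every node of level $k+1$. The training error at depth $k+2\le K$ is therefore at most $1-c+o(1)$. Further fits and clipping cannot increase it, and (7) proves (b).

**Part (c).** With $\gamma=0$, equation (6) gives $r_{k+1}\le C(r_k+\omega)$, where $C\geq1$ does not depend on $t$. Also $r_0=O(\omega)$. Choose $c\le1/30$ with $c\log_2(2C)\le1/10$. If $n\le d^{1+c}$, then $2^K\le d^c$, and induction gives

$$r_k=O((2C)^K\omega)\le d^{-1/3}\le\eta_0\qquad(k<K).$$

So level $K-1$ is regular with $\kappa\to0$, and the argument for (a) applies. ∎

### 6.4 Proofs of the Corollaries

For Corollary 1, put $L=\log_2(\sqrt2\gamma^2n/d)$ and $L_*=\sqrt{2\log_2d}$. Then $L-L_*=\log_2(n/n_*)$, and

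$$4\log_2m_{K-1}=L^2-L_*^2-(L-K+1)^2.$$

If $n\le(1-\epsilon)n_*$, then $0<L\le L_*+\log_2(1-\epsilon)$. The right side tends to $-\infty$ for every $K$.

If $n\ge(1+\epsilon)n_*$, then $L^2-L_*^2\ge2L_*\log_2(1+\epsilon)$. At the largest allowed depth, $L-K=O(\log\log d)$, so the right side tends to $+\infty$. Theorem 1 gives both conclusions.

For Corollary 2, take $y=\mathbf 1\{|z|>1\}$. Then $\operatorname{Cov}(y,z^2)=2\phi(1)\ne0$ and $\operatorname{Var}f>0.21$. With $n=\lceil d^{1+1/K}\rceil$ we have $m_{K-1}^2\asymp d^{-1/K}\to0$, so the tree fails.

To move to the cube, use the features $\frac12\mathbf 1+x/(2\log d)$. In the original coordinates the penalty is at most $4\lambda\log^2d\le d^{1/3}$, so Theorem 1 still applies. Finally, condition on $\|x\|_\infty\le\log d$. This changes the law of the sample by $o(1)$ in total variation, and the risk of any clipped predictor by $o(1)$. ∎

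## 7 Conclusion

On an even ridge function with $\theta\ne0$, FC-ODT performs a power iteration whose sample halves at each step. This fixes its learning threshold at order $d^{K/(K-1)}$ for constant depth and at $n_*\asymp d\,2^{\sqrt{2\log_2d}}$ for the best depth. The concatenated features affect neither value.

Above the threshold we prove a constant improvement in risk, and it remains open whether the risk tends to zero. Our results also do not cover trees deeper than Assumption 2 permits, or penalties above $d^{1/3}$. Since the loss comes from cutting at the median, deliberately unbalanced cuts are a natural way to try to lower the threshold.
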